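# ROTATIONS AND THE NEED FOR A PROJECTION STEP IN INEXACT PROXIMAL POINT ALGORITHMS FOR MAXIMAL MONOTONE OPERATORS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid proximal algorithms accept a fixed relative error in each resolvent at the price of an additional projection step. This paper identifies the maximal monotone operators on a finite dimensional space, among those having a zero, for which this step can be omitted at some positive tolerance. They are exactly the operators whose graph stays uniformly away, at every location and scale, from a planar rotation by a right angle. This condition holds for all angle-bounded operators. It is also equivalent to each of the following properties: the length of every proximal sequence is at most a multiple of the distance between its endpoints; any number of proximal steps reduces the residual as much, up to a constant, as one step with the summed parameter; the operator is cyclically monotone up to a relative defect smaller than one. For such operators, relaxed and inertial iterations with small relative errors have finite length, with or without the projection, when their parameters are constant and satisfy the usual a priori bound on the inertia. If the inertia is small, one may instead use arbitrary steps without relaxation, or variable relaxation with a constant step. The tolerances and constants depend on the dimension and are not explicit.

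**Key words.** maximal monotone operator, proximal point, relative error, projection step, inertia, relaxation, finite length, cyclic monotonicity

**AMS subject classifications.** 47H05, 47J25, 65K05, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space and $A:H\rightrightarrows H$ a maximal monotone operator with graph $\operatorname{Gr}A$. Write $J_\lambda=(I+\lambda A)^{-1}$, $A_\lambda=(I-J_\lambda)/\lambda$, and $S=A^{-1}(0)$. The basic method for finding a point of $S$ is the *Proximal Point Algorithm*

$$x^{k+1}=x^k-\lambda_kv^k,\qquad v^k\in A(x^{k+1}),\qquad \lambda_k>0. \tag{PPA}$$

Its steps can seldom be computed exactly. The classical analysis [20] covers summable errors. It is more convenient to fix a tolerance $\sigma\in[0,1)$ and ask only that

$$\|x^{k+1}-x^k+\lambda_kv^k\|\le\sigma\max\{\|x^{k+1}-x^k\|,\lambda_k\|v^k\|\},\qquad v^k\in A(x^{k+1}). \tag{1.1}$$

Solodov and Svaiter [23] obtained convergence under this criterion by following each inexact step with a projection onto a separating hyperplane. Alvarez [1] combined their method with relaxation and with the inertial extrapolation of [2].

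Two examples are traditionally given to justify the projection; see [1] and, recently, [17]. Sequences satisfying (1.1) can diverge when $A$ is the rotation of the plane by a right angle [23]. They can also diverge when $A$ is a subdifferential in infinite dimension [14]. These examples do not tell which operators need the projection.

The rotation also separates general monotone operators from subdifferentials in the exact theory. In general, PPA satisfies $\|v^{N-1}\|\le \operatorname{dist}(x^0,S)/(\sum_{k<N}\lambda_k^2)^{1/2}$ [10], and rotations show that the order $N^{-1/2}$ is sharp for constant steps [15]. For a subdifferential, the denominator improves to $\sum_{k<N}\lambda_k$ [16], in agreement with the regularizing effect of subgradient flows [8]. In finite dimension, bounded subgradient trajectories and proximal sequences moreover have finite length [18, 12]. The proofs use the convex sublevel sets of the potential. Finite length under relative errors is usually derived from a Kurdyka–Łojasiewicz inequality [3], which requires a potential as well and may fail for convex ones [6]. For inertial dynamics with vanishing damping, the length can be infinite [21].

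The main purpose of this paper is to prove that, in finite dimension, the rotation is the only obstruction in all these questions. An operator is called *rotation-free* if its rescaled graphs do not come arbitrarily close to containing a circle of the graph of the rotation. This condition is necessary and sufficient for (1.1) to converge at some positive tolerance. It is also necessary and sufficient for a uniform length estimate, for the regularizing effect, and for an approximate form of Rockafellar's cyclic monotonicity [19]. In particular, a maximal monotone operator on $\mathbb R^n$ either contains approximate rotations of every accuracy or admits an approximate potential. The finite length conclusion seems to be new even for exact PPA applied to a 3-cyclically monotone operator. A second purpose is to carry this conclusion over to the relaxed and inertial scheme of [1].

Several ingredients come from earlier work. The functional $K$ of section 3 belongs to nonlinear interpolation theory [7]. Deriving a Hölder estimate from a Liouville theorem by rescaling is a standard device [22]. Our Liouville theorem rests on the asymptotic isometry of contraction semigroups [11] and the description of screw lines [24]. Lemma 4.1 adapts the argument of [18, 12] in the relaxed form given in [13]. The central new step is Theorem 3.1, which bounds the speed of a perturbed proximal sequence pointwise by a maximal function of the errors.

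Section 2 states the characterization and proves necessity. Sections 3 and 4 prove sufficiency. Section 5 treats relaxation and inertia.

## 2. Rotation-free operators and the iteration without projection

In the rest of the paper, $\dim H=n<\infty$.

**DEFINITION 2.1.** *Let $\delta\in(0,1)$. The operator $A$ contains a $\delta$-rotation if there are $a\in H$, $r,s>0$, and orthonormal vectors $u_1,u_2$ with the following property. For every $\varphi\in\mathbb R$, some $(x,v)\in\operatorname{Gr}A$ satisfies*

$$\|x-a-r\,c(\varphi)\|<\delta r,\qquad \|v-s\,c'(\varphi)\|<\delta s,\qquad\text{where } c(\varphi)=u_1\cos\varphi+u_2\sin\varphi .$$

*The class of maximal monotone operators containing no $\delta$-rotation is denoted by $\mathcal F_\delta$. An operator is rotation-free if it belongs to some $\mathcal F_\delta$.*

**THEOREM 2.2.** *For a maximal monotone operator $A$ on a finite dimensional space, conditions* (a)–(d) *below are equivalent. If $S\ne\emptyset$, they are also equivalent to* (e) *and to* (f).

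(a) *$A$ is rotation-free.*

(b) *There is $C$ such that every PPA sequence satisfies, for all $N$,*
$$\sum_{k<N}\|x^{k+1}-x^k\|\le C\|x^N-x^0\|.$$

(c) *There is $C$ such that every PPA sequence satisfies, for all $N\ge1$,*
$$\|v^{N-1}\|\le C\|A_t(x^0)\|,\qquad t=\textstyle\sum_{k<N}\lambda_k .$$

(d) *There is $\vartheta\in[0,1)$ such that, whenever $(x_i,v_i)\in\operatorname{Gr}A$ for $0\le i<m$ and $x_m=x_0$,*
$$\sum_{i<m}\langle v_i,x_{i+1}-x_i\rangle\le\vartheta\sum_{i<m}\|v_i\|\,\|x_{i+1}-x_i\|.$$

(e) *For some $\sigma>0$, every sequence satisfying* (1.1) *with $\inf\lambda_k>0$ converges to a point of $S$.*

(f) *For some $\sigma>0$ and some $C$, every sequence satisfying* (1.1), *with arbitrary $\lambda_k>0$, obeys*
$$\sum_{k}\|x^{k+1}-x^k\|\le C\operatorname{dist}(x^0,S).$$

*For $A\in\mathcal F_\delta$, the numbers $C,\vartheta,\sigma$ can be chosen to depend only on $n$ and $\delta$.*

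*Remark 1.* Condition (d) is equivalent to the existence of $f:\operatorname{dom}A\to\mathbb R$ with

$$f(y)\ge f(x)+\langle v,y-x\rangle-\vartheta\|v\|\,\|y-x\|\qquad\text{for all }(x,v)\in\operatorname{Gr}A,\ y\in\operatorname{dom}A .$$

Indeed, as in [19], let $f(y)$ be the supremum of $\sum_i(\langle v_i,x_{i+1}-x_i\rangle-\vartheta\|v_i\|\|x_{i+1}-x_i\|)$ over finite sequences leading from a fixed $x_0\in\operatorname{dom}A$ to $y$. It is finite by (d). The converse follows by summation.

*Remark 2.* An operator is *angle-bounded* [9, 4] if, for some $\gamma$, any three points of its graph satisfy
$$\langle v_3-v_1,x_2-x_3\rangle\le\gamma\langle v_2-v_1,x_2-x_1\rangle .$$
At the angles $0,\pi,\pi/2$ of a $\delta$-rotation, the left side is $(2+O(\delta))rs$ and the right side is $O(\gamma\delta)rs$. Hence such operators are rotation-free. The class contains all 3-cyclically monotone operators, including subdifferentials, with $\gamma=1$. It contains every $\mu$-strongly monotone $L$-Lipschitz map $F$, with $\gamma=L^2/(4\mu^2)$. It is stable under sums and under $F\mapsto M^*FM$ for linear $M$. Thus Theorem 2.2 applies to $\partial g+M^*FM$ for every closed proper convex $g$, although this operator need have neither a potential nor an error bound.

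Two stability properties will be used repeatedly. First, $\mathcal F_\delta$ is invariant under the *rescalings* $(x,v)\mapsto((x-a)/r,v/s)$ of the graph. These map proximal sequences to proximal sequences, dividing lengths by $r$ and multiplying the $\lambda_k$ by $s/r$.

Second, for maximal monotone operators write $A^j\to B$ if every point of $\operatorname{Gr}B$ is the limit of a sequence of points of $\operatorname{Gr}A^j$. This implies pointwise convergence of all resolvents. If the graphs of the $A^j$ meet a fixed bounded set, a convergent subsequence exists: apply the Arzelà–Ascoli theorem to $(I+A^j)^{-1}$, and recall that firmly nonexpansive maps on $H$ are resolvents [5]. The class $\mathcal F_\delta$ is closed under this convergence, because the inequalities of Definition 2.1 are strict and finitely many graph points serve all $\varphi$.

*Proof of Theorem 2.2: necessity of* (a). Suppose that (a) fails. For a large integer $m$, take an $m^{-2}$-rotation. Choose points $(x^k,v^{k-1})\in\operatorname{Gr}A$ associated with the angles $-2\pi k/m$, periodically in $k$. With $\lambda=2\pi r/(ms)$,

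$$\|x^{k+1}-x^k+\lambda v^k\|=O(r/m^2),\qquad \lambda\|v^k\|\ge\pi r/m .$$

So (1.1) has a nonconstant periodic solution with constant steps and $\sigma=O(1/m)$. This excludes (e) and (f). The angle between $v^k$ and $x^k-x^{k+1}$ is $O(1/m)$, so the reversed cycles exclude (d).

Next, rescale a sequence of increasingly accurate rotations to $a=0$, $r=s=1$. Along a subsequence, the vectors $u_1,u_2$ converge and the operators converge to some $B$. Let $R$ be the quarter turn of the limiting plane. For $(z,w)\in\operatorname{Gr}B$, the expression $\langle w-Rx,z-x\rangle$ is affine in $x$ and nonnegative on the unit circle. By maximality, $Rx\in B(x)$ on the whole unit disc.

Run $N$ steps of PPA for $B$ from $u_1$, with $\lambda_k=N^{-1/2}$. Then $\|v^k\|=(1+1/N)^{-(k+1)/2}\ge e^{-1/2}$. The length is at least $\sqrt{N/e}$, whereas $\|x^N-x^0\|\le2$ and $\|B_{\sqrt N}(x^0)\|\le N^{-1/2}$. Since (b) and (c) are preserved by rescalings and limits, both fail for $A$. □

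## 3. A pointwise estimate for perturbed iterations

In this section and the next, $A\in\mathcal F_\delta$ and $0<R_1\le1\le R_2<2$. Constants depend only on $n,\delta,R_1,R_2$. Set

$$T_k=(1-\rho_k)I+\rho_kJ_{\lambda_k},\qquad h_k=\rho_k\lambda_k .$$

Two regimes are treated together:

- (V) $\rho_k\equiv1$ and the $\lambda_k>0$ are arbitrary. In this case put $\widehat A=A$.
- (R) $\lambda_k\equiv\lambda$ and $\rho_k\in[R_1,R_2]$. In this case put $\widehat A=A_\lambda$.

Let $\nu(x)=\inf\{\|w\|:w\in\widehat A(x)\}\in[0,\infty]$. Each $T_k$ is nonexpansive, and

$$h_k\,\nu(T_kx)\le\|T_kx-x\|\le h_k\,\nu(x). \tag{3.1}$$

In (V) these are standard properties of the resolvent. In (R) the second inequality is an equality, and the first is $\|T_k^2x-T_kx\|\le\|T_kx-x\|$.

Moreover, for $(z,w)\in\operatorname{Gr}\widehat A$, $\ell=\|T_kx-x\|$, and $\kappa=1/R_2-1/2>0$,

$$\tfrac12\|T_kx-z\|^2+\kappa\ell^2\le\tfrac12\|x-z\|^2+h_k\langle w,z-x\rangle+2h_k\|w\|\ell . \tag{3.2}$$

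To see this, write $T_kx=x-h_kv$ and expand the square. In (V), use $\langle v-w,T_kx-z\rangle\ge0$. In (R), cocoercivity gives $h_k\langle v-w,x-z\rangle\ge h_k\lambda\|v-w\|^2\ge(\ell^2-2h_k\|w\|\ell)/R_2$.

A *chain* is a finite sequence

$$x_{k+1}=T_k(x_k+e_k),\qquad 0\le k<N,$$

with arbitrary errors $e_k\in H$. It is *exact* if all $e_k$ vanish. For $i\le j$ put

$$t_{ij}=\sum_{i\le k<j}h_k,\qquad E_{ij}=\sum_{i\le k<j}\|e_k\|,\qquad d_{ij}=\|x_i-x_j\| .$$

The number $t_{ij}$ is the *duration* from $i$ to $j$.

**THEOREM 3.1.** *There is $C_0\ge1$ such that every chain, in either regime, satisfies*

$$\max_{j<N}\frac{d_{jN}}{t_{jN}}\le C_0\Big(\frac{d_{0N}}{t_{0N}}+\max_{j<N}\frac{E_{jN}}{t_{jN}}\Big).$$

The proof needs three lemmas and the functional

$$K(x,\tau)=\inf_{z\in H}\{\|x-z\|+\tau\nu(z)\},\qquad\tau>0,$$

which is 1-Lipschitz in $x$ and nondecreasing in $\tau$. Nonexpansiveness and (3.1) give, for every chain and every $z$,

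$$\|x_j-z\|\le\|x_i-z\|+t_{ij}\nu(z)+E_{ij}, \tag{3.3}$$

$$K(x_j,\tau)\le K(x_i,\tau)+E_{ij},\qquad d_{ij}\le2K(x_i,t_{ij})+E_{ij}. \tag{3.4}$$

In the opposite direction, an exact chain of diameter $D$ satisfies

$$K(x_0,t_{0N})\le8D. \tag{3.5}$$

Indeed, take $(z,w)\in\operatorname{Gr}\widehat A$ with $z+t_{0N}w=x_0$, and let $r=\|x_0-z\|$. Then $K(x_0,t_{0N})\le2r$. Summing (3.2) gives

$$0\le\langle x_0-z,x_0-x_N\rangle+\sum_k h_k\langle w,z-x_k\rangle+2rD\le4rD-r^2 ,$$

so $r\le4D$.

A *trajectory* of a maximal monotone operator $B$ is a Lipschitz curve with $-\dot X\in B(X)$ almost everywhere. By maximality, this is equivalent to

$$\tfrac12\|X(t')-z\|^2-\tfrac12\|X(t)-z\|^2\le\int_t^{t'}\langle w,z-X(s)\rangle\,ds \tag{3.6}$$

for all $t<t'$ and $(z,w)\in\operatorname{Gr}B$.

**LEMMA 3.2.** *No $B\in\mathcal F_\delta$ has a trajectory on $[0,\infty)$ such that, for all $t,h\ge0$ and $(z,w)\in\operatorname{Gr}B$,*

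$$\|X(t+h)-X(t)\|\le2+4h^{1/3},\qquad \|X(t)-z\|+\|w\|\ge\tfrac12 . \tag{3.7}$$

*Proof.* Suppose $X$ is one. By monotonicity, $\|X(t+h)-X(t)\|$ is nonincreasing in $t$. Along a subsequence of integers $j$, the curves $X(j+\cdot)-X(j)$ converge locally uniformly to some $Y:\mathbb R\to H$, and $B(\cdot+X(j))\to B'\in\mathcal F_\delta$. Both (3.6) and (3.7) pass to $Y$ and $B'$. In addition, $\|Y(t+h)-Y(t)\|$ does not depend on $t$.

The time shifts therefore extend to a continuous group of affine isometries of the affine hull of $Y$. The normal form of its generator gives

$$Y(t)=a+tb+\sum_l r_l(u_l\cos\omega_lt-u_l'\sin\omega_lt),$$

with $r_l>0$, distinct $\omega_l>0$, and an orthonormal family $(u_l,u'_l)_l$. Translate so that $a=0$. The first inequality of (3.7) forces $b=0$. The second, with $(z,w)=(Y,-\dot Y)$, shows that the sum is not empty.

Since $\langle\dot Y,Y\rangle=0$, every $(z,w)\in\operatorname{Gr}B'$ satisfies $\langle w,z-Y\rangle+\langle\dot Y,z\rangle\ge0$. Take the mean over $t\in\mathbb R$ against the nonnegative weight $1+\cos(\omega_1t+\varphi)$. With $c(\varphi)=u_1\cos\varphi+u_1'\sin\varphi$, the result is

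$$\big\langle w-\tfrac12r_1\omega_1c'(\varphi),\;z-\tfrac12r_1c(\varphi)\big\rangle\ge0 .$$

By maximality, $B'$ contains an exact rotation, a contradiction. □

**LEMMA 3.3.** *There is $C_1\ge1$ such that every exact chain satisfies*
$$K(x_N,\tau)\le C_1(\tau/t_{0N})^{1/3}K(x_0,t_{0N}),\qquad 0<\tau\le t_{0N}.$$

*Proof.* The case $K(x_0,t_{0N})=0$ follows from (3.4). Otherwise, rescale so that $t_{0N}=1$ and $K(x_0,1)=1$. Put
$$\Theta_k=\sup_{0<\tau\le1}\tau^{-1/3}K(x_k,\tau),$$
which is nonincreasing in $k$. If the lemma is false, there is a sequence of operators in $\mathcal F_\delta$ and of such chains along which $\Theta_N\to\infty$. All limits below refer to this sequence.

*Choice of a scale.* We have $K(x_k,\tau)\le\min\{1,\tau\nu(x_k)\}$ for $\tau\le1$, and every step has length at most 2. Hence
$$\Theta_k^3\le\nu(x_k)\le2/h_{k-1}\qquad(k\ge1).$$
Choose $k\ge1$ maximizing $M=t_{0k}\Theta_k^3$, so that $M\to\infty$. Let $j$ be the first index with $t_{0j}\ge t_{0k}/2$. Then $\Theta_j^3\le2\Theta_k^3$ and $h_{j-1}\le2t_{0k}/M$. Thus $t_{jk}\ge t_{0k}/4$ once $M\ge8$.

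Pick $\tau\le1$ with $r:=K(x_k,\tau)\ge\frac23\Theta_k\tau^{1/3}$. Since $r\le1$, we have $\tau\le4t_{0k}/M$. Rescale again so that $r=\tau=1$. The part of the chain from $j$ to $k$ now has duration $t\ge M/16$. All its points satisfy $K(x_i,1)\ge1$ and $K(x_i,h)<2h^{1/3}$ for $0<h\le t$.

Taking $h=1/64$ yields $z$ with $\|x_j-z\|\le1/2$ and $\nu(z)\le32$. Replace this part by the exact chain with the same parameters that starts at $z$. The two chains stay within $1/2$ of each other. After relabelling, we have exact chains of duration $t\to\infty$ with

$$\nu(x_i)\le32,\qquad K(x_i,1)\ge\tfrac12,\qquad K(x_i,h)\le1+2h^{1/3}\quad(0<h\le t). \tag{3.8}$$

*Passage to a trajectory.* Choose $(z,w)\in\operatorname{Gr}\widehat A$ with $\|x_0-z\|+t\|w\|=O(t^{1/3})$. By (3.3), the whole chain lies within $O(t^{1/3})$ of $z$. Summing (3.2) then gives $\sum d_{i,i+1}^2=O(t^{2/3})$. Also $d_{i,i+1}\ge h_i\nu(x_{i+1})\ge h_i/2$, so $\sum h_i^2=O(t^{2/3})$.

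Consequently there are $O(t^{5/6})$ steps with $h_i\ge t^{-1/12}$, and their total duration is $O(t^{3/4})$. Some run of consecutive steps with $h_i<t^{-1/12}$ must have duration at least a constant times $t^{1/6}$. Keep only that run and translate its first point to the origin.

The piecewise linear interpolants are 32-Lipschitz. Along a subsequence they converge to a curve $X$ on $[0,\infty)$, and $\widehat A\to B$. In regime (R), $\lambda\le h_i/R_1\to0$ and $\operatorname{Gr}A=\{(x-\lambda v,v):(x,v)\in\operatorname{Gr}\widehat A\}$. Hence $A\to B$ in both regimes, and $B\in\mathcal F_\delta$. Finally, (3.2) gives (3.6), while (3.4) and (3.8) give (3.7). This contradicts Lemma 3.2. □

**LEMMA 3.4.** *There is $C_2\ge1$ such that every chain satisfies, for $0\le i\le j\le N$,*
$$K(x_0,t_{0N})\le C_2(d_{0N}+E_{0N}),\qquad d_{ij}+E_{ij}\le C_2(d_{0N}+E_{0N}).$$

*Proof.* Write $t=t_{0N}$, $K_0=K(x_0,t)$, $U=T_{N-1}\cdots T_0$, and $d=\|Ux_0-x_0\|\le d_{0N}+E_{0N}$. Fix an integer $m\ge(64C_1)^3$, and form the exact chain from $x_0$ that repeats the $N$ steps $m$ times. Since $\|U^lx_0-x_0\|\le ld$, its diameter is at most $4K_0+2md$. Lemma 3.3 and (3.5) give

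$$K_0\le md+K(U^mx_0,t)\le md+8C_1m^{-1/3}(4K_0+2md)\le\tfrac12K_0+\tfrac54md .$$

Thus $K_0\le3md$. By (3.4), $d_{ij}+E_{ij}\le2K_0+2E_{0N}$. So $C_2=6m+2$ works. □

*Proof of Theorem 3.1.* The idea is that each large increase of the mean speed toward $x_N$ requires a new direction of approach, and only boundedly many directions are available.

Abbreviate $d_j=d_{jN}$, $\tau_j=t_{jN}$, $E_j=E_{jN}$, and $G_j=d_j/\tau_j$. Let $\mu=G_0+\max_jE_j/\tau_j$. Lemma 3.4 gives $d_j\le C_2\mu\tau_0$, so we may assume $\mu>0$. Fix $\varepsilon=1/20$, choose $\beta\in(0,1)$ with $8C_1C_2\beta^{1/3}<\varepsilon/2$, and put $\Lambda=\max\{8,1/\beta,4C_2\}/\varepsilon$.

We claim that if $M\ge\Lambda\mu$ and $j$ is the first index with $G_j>M$, then some $z$ satisfies

$$\|x_j-z\|\le\varepsilon d_j,\qquad \nu(z)\le\varepsilon\Lambda M. \tag{3.9}$$

From $M\tau_j<d_j\le C_2\mu\tau_0$ we get $\tau_0\ge2\tau_j$. Let $i<j$ be the last index with $\tau_i\ge2\tau_j$. The choice of $j$ gives $d_i+E_i\le2M\tau_i$.

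Suppose first that $\tau_i\le4\tau_j$. Then $t_{ij}\ge\tau_j$, and Lemma 3.4 gives $K(x_i,t_{ij})\le8C_2M\tau_j$. By Lemma 3.3, the point $\tilde x=T_{j-1}\cdots T_ix_i$ satisfies $K(\tilde x,\beta\tau_j)<\varepsilon M\tau_j/2$. Hence some $z$ has $\|\tilde x-z\|\le\varepsilon d_j/2$ and $\nu(z)\le M/\beta$. Since $\|x_j-\tilde x\|\le E_i\le4\mu\tau_j\le\varepsilon d_j/2$, (3.9) follows.

Suppose next that $\tau_i>4\tau_j$. Then $h_i>\tau_i/2$. By (3.1) and Lemma 3.4,
$$\nu(x_{i+1})\le(d_{i,i+1}+\|e_i\|)/h_i\le4C_2M .$$
Take $z=T_{j-1}\cdots T_{i+1}x_{i+1}$, which means $z=x_j$ if $j=i+1$. Then $\nu(z)\le4C_2M$ and $\|x_j-z\|\le E_{i+1}\le2\mu\tau_j\le\varepsilon d_j$. This proves the claim.

Now assume $\max_jG_j>\Lambda^m\mu$. For $r=1,\dots,m$, let $j_r$ and $z_r$ be given by the claim with $M=\Lambda^r\mu$. Fix $r<r'$ and write $j=j_r\le j'=j_{r'}$. Then

$$\tau_{j'}\nu(z_r)\le\varepsilon d_{j'},\qquad E_j\le\varepsilon d_j,\qquad E_{j'}\le\varepsilon d_{j'} .$$

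By (3.4), $d_{j'}\le2K(x_j,\tau_{j'})+2E_j+E_{j'}\le4\varepsilon d_j+3\varepsilon d_{j'}$. Hence $d_{j'}\le5\varepsilon d_j$.

Put $a=x_j-x_N$, $b=x_{j'}-x_N$, and $c=z_r-x_N$. We have $\|a-c\|\le\varepsilon\|a\|$ and $\|b\|\le6\varepsilon\|c\|$. Inequality (3.3), applied from $j'$ to $N$, gives $\|c\|-2\varepsilon\|b\|\le\|b-c\|$. Squaring yields $\langle b,c\rangle\le5\varepsilon\|b\|\|c\|$, and therefore

$$\langle a,b\rangle\le7\varepsilon\|a\|\|b\|\le\tfrac12\|a\|\|b\| .$$

The $m$ unit vectors $(x_{j_r}-x_N)/d_{j_r}$ are thus at mutual distance at least 1. A volume comparison gives $m\le3^n$. The theorem follows with $C_0=\Lambda^{3^n+1}$. □

*Proof of Theorem 2.2:* (a) *implies* (c) *and* (d). Work in regime (V). For an exact chain of duration $t$, Theorem 3.1 and (3.4) give
$$\|v^{N-1}\|\le C_0d_{0N}/t\le2C_0K(x^0,t)/t\le4C_0\|A_t(x^0)\|,$$
where the last inequality comes from $z=J_t(x^0)$. This is (c).

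For (d), let $(x_k,v_k)_{k\in\mathbb Z}$ be a periodic sequence in $\operatorname{Gr}A$, and let $h_k>0$ be arbitrary with the same period. Put $\ell_k=\|x_{k+1}-x_k\|$ and $e_k=x_{k+1}-x_k+h_kv_{k+1}$. Then $x_{k+1}=J_{h_k}(x_k+e_k)$. Theorem 3.1, applied to a full period ending at $k+1$, gives
$$\ell_k/h_k\le C_0\max_jE_{j,k+1}/t_{j,k+1}.$$

Form a circle from consecutive intervals of lengths $h_k$, and let $g=\|e_k\|/h_k$ on the $k$th interval. Throughout that interval, the maximum above is at most the uncentered Hardy–Littlewood maximal function of $g$. The maximal operator is bounded on $L^2$, with a norm independent of the length of the circle. So, for a constant $C>1$ and sums over one period,
$$\sum\ell_k^2/h_k\le C\sum\|e_k\|^2/h_k .$$
Expanding $\|e_k\|^2$ gives

$$2\sum\langle v_{k+1},x_k-x_{k+1}\rangle\le\sum\big[(1-1/C)\,\ell_k^2/h_k+h_k\|v_{k+1}\|^2\big].$$

Take the infimum over each $h_k$ and reverse the cycle. This gives (d) with $\vartheta=\sqrt{1-1/C}$. □

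## 4. Finite length under constant relative error

A proximal sequence for a rotation-free operator may spiral, so it need not be self-contracted in the sense of [12]. It becomes almost self-contracted when it is sampled each time its speed has fallen by a large factor. The following lemma applies to such samples.

**LEMMA 4.1.** *There are $\varepsilon_0\in(0,1)$ and $\Gamma_0\ge1$, depending only on $n$, with the following property. If $y_0,\dots,y_m\in H$ satisfy*
$$\|y_{p+1}-y_q\|\le\|y_p-y_q\|+\varepsilon_0\|y_{p+1}-y_p\|\qquad(p<q),$$
*then $\sum_{p<m}\|y_{p+1}-y_p\|\le\Gamma_0\|y_m-y_0\|$.*

*Proof.* Let $\chi=(2n+2)^{-1/2}$, and let $\mathcal N$ be a finite $\chi/2$-net of the unit sphere. Put $\Gamma_0=24|\mathcal N|/\chi$ and $\varepsilon_0=\chi^2/\Gamma_0$. Argue by induction on $m$, discarding repeated consecutive points.

For $p<q<q'$, set $a=y_p-y_q$ and $b=y_p-y_{q'}$. Sum the hypothesis from $p$ to $q-1$ with target $y_{q'}$, and apply the induction hypothesis to $y_p,\dots,y_q$. This gives $\|b-a\|\le\|b\|+\chi^2\|a\|$. It follows that

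$$\|a\|\le3\|b\|,\qquad\langle a,b\rangle\ge-\chi^2\|a\|\|b\|. \tag{4.1}$$

In particular, the points are distinct. Fix $p<m$, and let $\xi$ be the point of least norm in the convex hull of the unit vectors $(y_p-y_q)/\|y_p-y_q\|$, $q>p$. Carathéodory's theorem and (4.1) give $\|\xi\|^2\ge1/(n+1)-\chi^2=\chi^2$. Each of these unit vectors therefore has inner product at least $\chi$ with $\xi/\|\xi\|$. Choose $u_p\in\mathcal N$ within $\chi/2$ of $\xi/\|\xi\|$. Then

$$\langle u_p,y_p-y_q\rangle\ge\tfrac\chi2\|y_p-y_q\|\ge\tfrac\chi6\|y_{p+1}-y_p\|\qquad(q>p).$$

Let $p_1<p_2<\cdots$ be the indices sharing a given $u\in\mathcal N$. Apply the last inequality with $q=p_{i+1}$, and with $q=m$ for the final index. Telescoping and (4.1) give
$$\tfrac\chi6\sum_i\|y_{p_i+1}-y_{p_i}\|\le\|y_{p_1}-y_m\|\le4\|y_0-y_m\| .$$
Summing over $u$ completes the induction. □

For a chain, put $a_k=\|x_{k+1}-x_k-e_k\|$ and $L_{ij}=\sum_{i\le k<j}a_k$.

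**THEOREM 4.2.** *There are $\Gamma\ge1$ and $\eta\in(0,1/(2\Gamma)]$ such that every chain with $e_0=0$ and $\|e_k\|\le\eta a_{k-1}$ for $k\ge1$ satisfies $L_{0N}\le\Gamma d_{0N}$.*

*Proof.* Define successively

$$\theta=\frac{\varepsilon_0}{8C_0},\qquad Q=2C_2\Big(1+\frac{32C_0^2}{\theta}\Big),\qquad\Gamma=2Q(1+2C_2\Gamma_0),\qquad\eta=\frac{\theta}{12\,\Gamma C_2}.$$

Proceed by induction on $N$. The case $N=1$ is trivial.

For a proper subchain, start at $x_i+e_i$ and apply the induction hypothesis. This gives $L_{ij}\le\Gamma(d_{ij}+E_{ij})$. Since $L_{0N}=L_{0,N-1}+a_{N-1}$, Lemma 3.4 then shows that $L_{ij}\le2\Gamma C_2(d_{ij}+E_{ij})$ for all $i<j$, including $(i,j)=(0,N)$. By the choice of $\eta$,

$$E_{ij}\le3\eta L_{ij}\quad\Longrightarrow\quad E_{ij}\le\theta d_{ij}. \tag{4.2}$$

In particular, $E_{0N}\le\theta d_{0N}$.

Call step $k$ *regular* if $L_{i,k+1}\ge a_{i-1}/2$ for all $1\le i\le k$. Step 0 is regular. For fixed $i$, the steps $k\ge i$ violating this inequality have total length at most $a_{i-1}/2$. So regular steps account for at least half of $L_{0N}$.

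If $k$ is regular and $i\le k$, then $E_{i,k+1}\le\eta(a_{i-1}+L_{i,k+1})\le3\eta L_{i,k+1}$, where $a_{-1}=0$. Hence, by (4.2),

$$E_{i,k+1}\le\theta d_{i,k+1}. \tag{4.3}$$

Put $s_k=a_k/h_k$, so that $\nu(x_{k+1})\le s_k$. Apply Theorem 3.1 from $i$ to $k+1$. By (4.3) and $C_0\theta\le1/2$, its error term can be absorbed into the left side. Since $a_k\le2d_{k,k+1}$, we obtain

$$s_k\,t_{i,k+1}\le4C_0\,d_{i,k+1}\qquad(k\text{ regular},\ i\le k). \tag{4.4}$$

For $i<k$, (3.3) with $z=x_{i+1}$ and (4.3) give $d_{i+1,k+1}\le2t_{i+1,k+1}s_i$. Thus

$$s_k\le8C_0s_i\qquad(k\text{ regular},\ i<k). \tag{4.5}$$

Let $k_0=0$, and let $k_{p+1}$ be the first regular $k>k_p$ with $s_k\le\theta s_{k_p}$, as long as one exists. This defines $k_0,\dots,k_m$. Put $y_p=x_{k_p+1}$.

For $q\ge p+2$ we have $\nu(y_q)\le\theta s_{k_{p+1}}$. By (3.3), (4.3), and (4.4),
$$\|y_{p+1}-y_q\|\le\|y_p-y_q\|+(4C_0\theta+\theta)\|y_{p+1}-y_p\| .$$
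This also holds trivially for $q=p+1$. Lemmas 4.1 and 3.4 therefore give

$$\sum_{p<m}\|y_{p+1}-y_p\|\le2C_2\Gamma_0d_{0N}. \tag{4.6}$$

Consider the regular steps strictly between $k_p$ and $k_{p+1}$, or after $k_m$ when $p=m$. If there are any, let $k$ be the last. Then $s_k>\theta s_{k_p}$. By (4.5) and (4.4), their total length is at most

$$8C_0s_{k_p}t_{k_p+1,k+1}\le(32C_0^2/\theta)\,d_{k_p+1,k+1}.$$

By Lemma 3.4 and (4.3), the regular steps with $k_p<k\le k_{p+1}$ thus contribute at most $Q\|y_{p+1}-y_p\|$. Similarly, step 0 and the regular steps after $k_m$ contribute at most $Qd_{0N}$. With (4.6), this gives $L_{0N}/2\le Q(1+2C_2\Gamma_0)d_{0N}$, as required. □

**COROLLARY 4.3.** *Let $S\ne\emptyset$ and $b=\eta/8$. Suppose that $(x^k)_{k\ge-1}$, with $\ell_k=\|x^{k+1}-x^k\|$, satisfies*

$$\|x^{k+1}-T_kx^k\|\le b^2(\ell_k+\ell_{k-1}),\qquad k\ge0, \tag{4.7}$$

*in either regime. Then $\sum_{k\ge0}\ell_k\le13\,\Gamma(\operatorname{dist}(x^0,S)+\ell_{-1})$.*

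*Proof.* Let $k_0<k_1<\cdots$ be the indices with $\ell_k\ge b\ell_{k-1}$. The steps before $k_0$, or all steps if there is no such index, have total length at most $\ell_{-1}$.

For $k=k_i$, the left side of (4.7) is at most $2b\ell_k$, so $a_i:=\|T_kx^k-x^k\|\ge\ell_k/2$. The steps after $k_i$ and before the next selected index have total length at most $2b\ell_k$. Consequently $x_0=x^{k_0}$, $x_{i+1}=T_{k_i}x^{k_i}$ defines a chain with $e_0=0$ and $\|e_{i+1}\|\le4b\ell_{k_i}\le\eta a_i$.

Theorem 4.2 and (3.4) give $L_{0N}\le\Gamma(2\operatorname{dist}(x_0,S)+\eta L_{0N})$ for each initial segment. Hence $\sum a_i\le4\Gamma(\operatorname{dist}(x^0,S)+\ell_{-1})$. Finally, $\sum\ell_k\le\ell_{-1}+3\sum a_i$. □

*End of the proof of Theorem 2.2.* Assume (a). Theorem 4.2 for exact chains is (b). If (1.1) holds with $\sigma\le1/2$, then

$$x^{k+1}=J_{\lambda_k}(x^k+e_k),\qquad\|e_k\|\le2\sigma\ell_k,\qquad\lambda_k\|v^k\|\le2\ell_k . \tag{4.8}$$

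Corollary 4.3 with $x^{-1}=x^0$ gives (f) when $2\sigma\le b^2$. The sequence then converges and $\sum\lambda_k\|v^k\|<\infty$. If $\sum\lambda_k=\infty$, a subsequence of $(v^k)$ tends to zero, so the limit belongs to $S$. This proves (e). □

The rate known for exact PPA on subdifferentials also survives the errors.

**PROPOSITION 4.4.** *Let $A\in\mathcal F_\delta$ with $S\neq\emptyset$. There are $\sigma>0$ and $C$, depending only on $n$ and $\delta$, such that* (1.1) *implies*
$$\|v^k\|\le C\operatorname{dist}(x^0,S)\Big/\sum_{i\le k}\lambda_i .$$
*If $\sum\lambda_i=\infty$, then moreover $\|v^k\|=o(1/\sum_{i\le k}\lambda_i)$.*

*Proof.* Take $\sigma\le\min\{b^2/2,1/(8C_0)\}$ and put $s_k=\ell_k/\lambda_k$. For $i<k$, let $l$ maximize $s_l$ over $i<l\le k$. Apply Theorem 3.1 to the chain (4.8) from $i+1$ to $l+1$, and bound the distance between its endpoints by (3.3) with $z=x^{i+1}$. This gives $s_l\le C_0(2s_i+4\sigma s_l)$, so $s_k\le4C_0s_i$. Consequently, for $m\le k$,
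$$\|v^k\|\sum_{i=m}^k\lambda_i\le8C_0\sum_{i\ge m}\ell_i .$$
Both assertions now follow from (f). □

*Remark 3.* By the exponential formula [8], (b) and (c) pass to the solutions of $\dot x+A(x)\ni0$. For rotation-free $A$ they give $\int_0^t\|\dot x\|\le C\|x(t)-x(0)\|$ and, for almost every $t$, $\|\dot x(t)\|\le C\|A_t(x(0))\|$. Thus every bounded trajectory has finite length. This extends the convex gradient case of [18, 12] to operators without a potential.

## 5. Relaxed and inertial iterations with or without projection

Consider the scheme of [1], with its last step made optional.

$(\mathcal A_1)$ Set $y^k=x^k+\alpha_k(x^k-x^{k-1})$. Find $z^k$ and $v^k\in\rho_kA(z^k/\rho_k+(1-1/\rho_k)y^k)$ such that
$$\|z^k-y^k+\lambda_kv^k\|\le\sigma\max\{\|z^k-y^k\|,\lambda_k\|v^k\|\}.$$

$(\mathcal A_2)$ Either set $x^{k+1}=z^k$ or, if $v^k\ne0$, set
$$x^{k+1}=y^k-\frac{\langle v^k,y^k-z^k\rangle}{\|v^k\|^2}\,v^k .$$

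The choice in $(\mathcal A_2)$ may change from one iteration to the next.

**THEOREM 5.1.** *Let $\dim H=n$, $A\in\mathcal F_\delta$, and $S\ne\emptyset$. In each of the following cases, the conclusion below holds for suitable $\bar\sigma>0$ and $C$.*

(i) *Regime* (V) *or* (R) *holds, and $0\le\alpha_k\le\bar\sigma$. Here $\bar\sigma$ and $C$ depend only on $n,\delta,R_1,R_2$.*

(ii) *The parameters are constants $\lambda>0$, $\rho\in(0,2)$, $\alpha\in[0,1)$ with*
$$(2/\rho-1)(1-\alpha)^2>\alpha(1+\alpha). \tag{5.1}$$
*Here $\bar\sigma$ and $C$ depend only on $n,\delta,\alpha,\rho$.*

*For $\sigma\le\bar\sigma$, every sequence generated by $(\mathcal A_1)$–$(\mathcal A_2)$ satisfies*
$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le C\big(\operatorname{dist}(x^0,S)+\|x^0-x^{-1}\|\big).$$
*Its limit belongs to $S$ whenever $\sum\lambda_k=\infty$.*

Condition (5.1) is that of [1, Prop. 2.5] for constant parameters, and it reads $\alpha<1/3$ when $\rho=1$. That proposition gives square summability of the steps for the projected scheme.

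*Proof.* Take $\sigma\le1/4$, and write $u=y^k-z^k$ and $w=\lambda_kv^k$. Then $\|w-u\|\le2\sigma\|u\|$ and
$$z^k=(1-\rho_k)y^k+\rho_kJ_{\lambda_k}\big(y^k+(w-u)/\rho_k\big).$$
Hence $\|z^k-T_ky^k\|\le2\sigma\|u\|$. The projected point in $(\mathcal A_2)$ lies at distance $\operatorname{dist}(u,\mathbb Rw)\le2\sigma\|u\|$ from $z^k$. For either choice, therefore, $\|u\|\le2\|x^{k+1}-y^k\|$ and

$$\|x^{k+1}-T_ky^k\|\le8\sigma(\ell_k+\ell_{k-1}),\qquad\lambda_k\|v^k\|\le4(\ell_k+\ell_{k-1}). \tag{5.2}$$

Once the length is known to be finite, $x^k,y^k,z^k$ have a common limit and $\sum\lambda_k\|v^k\|<\infty$. The last assertion then follows from the closedness of $\operatorname{Gr}A$.

In case (i), (5.2) and $\|T_ky^k-T_kx^k\|\le\alpha_k\ell_{k-1}$ give (4.7) for $\bar\sigma=b^2/9$. Corollary 4.3 applies.

In case (ii), we rewrite the exact inertial iteration as a relaxed proximal iteration for a rotation-free operator on $H\times H$. Rescale so that $\lambda=1$, write $T=T_k$, and define
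$$\Phi(x,x^-)=\big(T(x+\alpha(x-x^-)),\,x\big).$$
Put
$$c_1=(2/\rho-1)(1-\alpha),\qquad c_0=\alpha(1+\alpha)+\alpha c_1,\qquad \bar c=(c_0+c_1)/2 .$$
Condition (5.1) says that $c_1>c_0$. It follows that $c_0\ge\alpha+\alpha c_0$, so $\bar c>\alpha/(1-\alpha)$. This makes the quadratic form

$$q(x,x^-)=\|x\|^2-\alpha\|x^-\|^2+\bar c\|x-x^-\|^2$$

positive definite. Equip $H\times H$ with the associated inner product.

Let $(p,p^-)$ be the difference of two points and $(p^+,p)$ the difference of their images under $\Phi$. Put $d=p-p^-$ and $d^+=p^+-p$. Firm nonexpansiveness of $J_1$ gives
$$\|p^+\|^2\le\|p+\alpha d\|^2-(2/\rho-1)\|d^+-\alpha d\|^2 .$$
As in [2, 1], insert
$$\|p+\alpha d\|^2=(1+\alpha)\|p\|^2-\alpha\|p^-\|^2+\alpha(1+\alpha)\|d\|^2,$$
$$\|d^+-\alpha d\|^2\ge(1-\alpha)(\|d^+\|^2-\alpha\|d\|^2).$$
The result is

$$q(p^+,p)\le q(p,p^-)-\tfrac12(c_1-c_0)(\|d^+\|^2+\|d\|^2).$$

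The corresponding difference of values of $I-\Phi$ is $-(d^+,d)$. Hence $I-\Phi$ is $\beta$-cocoercive for some $\beta>1/2$. Choose $\rho'\in[1,2)$ with $\beta\rho'>1$. Then $(I-\Phi)/\rho'$ is the Yosida approximation, with parameter 1, of the maximal monotone operator $\mathbf A$ with graph
$$\{(X-W,W):X\in H\times H,\ W=(X-\Phi X)/\rho'\}.$$
This operator is $(\beta\rho'-1)$-cocoercive, its zeros are the pairs $(\bar x,\bar x)$ with $\bar x\in S$, and $\Phi=(1-\rho')I+\rho'(I+\mathbf A)^{-1}$.

Suppose that $\mathbf A$ contains a $\delta'$-rotation with data $a,r,s,c$ and with $\delta'$ small. In this paragraph, implied constants depend only on $\alpha$ and $\rho$. Cocoercivity at antipodal points gives $s=O(\delta'r)$. So for each $\varphi$ there is $X=(x,x^-)$ such that, with $y=x+\alpha(x-x^-)$,

$$X=a+rc(\varphi)+O(\delta'r),\qquad(w_1,w_2):=(x-Ty,\;x^--x)=\rho'sc'(\varphi)+O(\delta's).$$

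In particular, $X$ is within $O(\delta'r)$ of the diagonal. Comparing $\varphi$ with $\varphi+\pi$ shows that $c(\varphi)$ is within $O(\delta')$ of the diagonal. Since $q(x,x)=(1-\alpha)\|x\|^2$, there is a circle $\tilde c$ in $H$, centered at 0 and of radius $(1-\alpha)^{-1/2}$, with $c=(\tilde c,\tilde c)+O(\delta')$ and $c'=(\tilde c',\tilde c')+O(\delta')$. Writing $a=(a_1,a_2)$, we get

$$J_1(y)=a_1+r\tilde c(\varphi)+O(\delta'r),\qquad \rho A_1(y)=w_1-\alpha w_2=(1-\alpha)\rho's\,\tilde c'(\varphi)+O(\delta's).$$

Thus $A$ contains an $O(\delta')$-rotation. It follows that $\mathbf A$ contains no $\delta'$-rotation, for some $\delta'$ depending only on $\delta,\alpha,\rho$.

Finally, let $X^k=(x^k,x^{k-1})$. By (5.2), the norm of $X^{k+1}-\Phi X^k$ is $O(\sigma)$ times that of $X^{k+1}-X^k$. For small $\sigma$, apply Corollary 4.3 to $\mathbf A$ in regime (R), with $X^{-1}=X^0$. Equivalence of norms gives the stated bound. □

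*Remark 4.* Finite dimension is essential. Subdifferentials are rotation-free in every Hilbert space, but their exact proximal sequences need not converge strongly [16], and so may have infinite length. The projection may also be needed there [14].

*Remark 5.* The constant $C_1$ comes from a compactness argument, and $C_0$ grows very quickly with $n$. The results therefore decide whether a positive tolerance exists, but they provide neither a practical value nor the largest admissible one. Theorem 5.1 also leaves open the case of variable steps combined with relaxation.

## REFERENCES

[1] F. Alvarez, *Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space*, SIAM J. Optim., 14 (2004), pp. 773–782.

[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., 9 (2001), pp. 3–11.

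[3] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[4] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[6] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[7] D. Brézis, *Classes d'interpolation associées à un opérateur monotone*, C. R. Acad. Sci. Paris Sér. A, 276 (1973), pp. 1553–1556.

[8] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[9] H. Brézis and F. E. Browder, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math., 18 (1975), pp. 115–147.

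[10] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[11] C. M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., 13 (1973), pp. 97–106.

[12] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, *Rectifiability of self-contracted curves in the Euclidean space and applications*, J. Geom. Anal., 25 (2015), pp. 1211–1239.

[13] A. Daniilidis, R. Deville, and E. Durand-Cartagena, *Metric and geometric relaxations of self-contracted curves*, J. Optim. Theory Appl., 182 (2019), pp. 81–109.

[14] R. Gárciga Otero, A. Iusem, and B. F. Svaiter, *On the need for hybrid steps in hybrid proximal point methods*, Oper. Res. Lett., 29 (2001), pp. 217–220.

[15] G. Gu and J. Yang, *Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems*, SIAM J. Optim., 30 (2020), pp. 1905–1921.

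[16] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[17] M. S. Louzeiro, R. Serra, and S. Vieira, *Inexact proximal method on Hadamard manifolds*, preprint, arXiv:2611.26873, 2026.

[18] P. Manselli and C. Pucci, *Maximum length of steepest descent curves for quasi-convex functions*, Geom. Dedicata, 38 (1991), pp. 211–227.

[19] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., 17 (1966), pp. 497–510.

[20] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[21] E. K. Ryu, *Nesterov flow may travel infinitely long to converge to a minimizer*, preprint, arXiv:2604.06651, 2026.

[22] L. Simon, *Schauder estimates by scaling*, Calc. Var. Partial Differential Equations, 5 (1997), pp. 391–407.

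[23] M. V. Solodov and B. F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., 6 (1999), pp. 59–70.

[24] J. von Neumann and I. J. Schoenberg, *Fourier integrals and metric geometry*, Trans. Amer. Math. Soc., 50 (1941), pp. 226–251.
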